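# The Signal Decay Bound from One Square: A Short Proof with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Production lines and reasoning chains are often judged by a single final outcome. The Signal Decay Bound of Emadi (2026) says that testing an early stage from such outcomes takes a number of samples exponential in the remaining depth. We prove it by expanding one square and making two substitutions. The first gives the decay of divergence, and the second gives the sample complexity bound. The proof cites no result and uses neither total variation nor any comparison between divergences. It also raises the constant $(1-\epsilon)^2$ to $\ln(1/\epsilon)$, which is best possible, and needs no restriction to weak signals. One sentence of the original statement claims that a strong signal makes $O(1)$ samples sufficient. We show that this claim is false under the stated hypotheses.

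## 1. Introduction

A production line ends in one pass/fail test. How many finished units must be tested to learn whether a stage forty steps upstream is working? How many graded answers reveal whether a language model errs early in its reasoning?

The main theorem of Emadi (2026) gives a lower bound. Suppose two hypotheses about step $t$ of an $H$-step process are separated by $\chi^2$-divergence $\Delta^2$, and each later step contracts this divergence by a factor $\eta<1$. Then the outcome carries divergence at most
$$\delta:=\eta^{H-t}\Delta^2,$$
and a test with total error at most $\epsilon<1/2$ needs $n\ge(1-\epsilon)^2/\delta$ samples.

The original proof passes from states to outcomes by data processing, tensorizes, linearizes in the range where this is valid, converts $\chi^2$-divergence to total variation, and converts total variation to testing error. We replace this sequence with one inequality. For every bounded statistic $Y$ of the $n$ samples,
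$$2\,\mathbb E_0Y-\mathbb E_1Y^2\le(1+\delta)^n.$$
It follows from $(L-Y)^2\ge0$, where $L$ is the likelihood ratio.

**Summary of contributions.**

- **A shorter proof** (Section 3.1). Two choices of $Y$ give the theorem, with no case analysis and no optimization.
- **The optimal constant** (Sections 3.1 and 3.2). The same lines give $n\ge\ln(1/\epsilon)/\delta$ for every $\delta$. A three-state chain shows that the numerator cannot be increased.
- **A correction** (Section 3.2). The same chain refutes the claim that $O(1)$ samples suffice when $\delta>1$. Every other assertion of the original theorem is proved here.

### 1.1 Literature Review

The model and the theorem are due to Emadi (2026), who builds on contraction coefficients (Raginsky 2016, Polyanskiy and Wu 2017) and two-point testing (Le Cam 1973). Liao (2026) obtains a related horizon by assuming contraction in total variation.

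Our ingredients are classical. The expanded square is the easy half of the variational formula for $\chi^2$-divergence (Polyanskiy and Wu 2025, Chapter 7), and deducing data processing from such a formula is a standard idea. Variational formulas also yield optimal divergence inequalities (Agrawal and Horel 2021) and testing converses (Bruno et al. 2026). Brown and Low (1996) use the second moment of the likelihood ratio to trade one risk against another. The testing inequality behind our constant is equivalent to one branch of the tight comparison between $\chi^2$-divergence and total variation in Reid and Williamson (2009, Corollary 1).

We therefore claim no new divergence inequality. Our contribution is the reduction of the Signal Decay Bound to two explicit substitutions, together with the sharpened and corrected statement.

### 1.2 Paper Organization

Section 2 fixes the model. Section 3 states the results and explains the argument. Section 4 compares it with other proofs, and Section 5 concludes. Appendix A contains the complete proofs.

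## 2. Problem Formulation

### 2.1 Multi-Stage Processes and Tests

The process has states $Z_0,\dots,Z_H$ in a measurable space $\mathcal Z$ and outcome $R=g(Z_H)\in\{0,1\}$. Under hypothesis $H_i$, for $i\in\{0,1\}$, we write $\mathbb P_i$ for probability, $\mathbb E_i$ for expectation, and $P^{(i)}_X$ for the law of $X$.

**Definition 1 (Shared Downstream Dynamics).** The hypotheses *share their dynamics after step $t$* if they use the same map $g$ and there are Markov kernels $K_t,\dots,K_{H-1}$ with
$$P^{(i)}_{Z_{u+1}}=P^{(i)}_{Z_u}K_u\qquad(t\le u<H,\ i\in\{0,1\}).$$

Emadi obtains $(Z_u)$ as a Markov abstraction of a decision process, with hypotheses that differ only at step $t$. That model satisfies Definition 1.

**Definition 2 (Total Testing Error).** A *test* is a function $\psi\in\{0,1\}$ of the outcomes of $n$ independent runs. Its *total error* is $\alpha+\beta$, where $\alpha=\mathbb P_0(\psi=1)$ and $\beta=\mathbb P_1(\psi=0)$.

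### 2.2 Divergence and Contraction

**Definition 3 ($\chi^2$-Divergence).** If $P\ll Q$, then $\chi^2(P\|Q):=\mathbb E_Q[(dP/dQ)^2]-1$. Otherwise $\chi^2(P\|Q):=\infty$.

**Assumption 1 (Contractive Dynamics).** There is $\eta\in[0,1)$ such that, for $t\le u<H$,
$$\chi^2(PK_u\|QK_u)\le\eta\,\chi^2(P\|Q)\qquad\text{whenever }\chi^2(P\|Q)<\infty.$$

This is Emadi's hypothesis $\eta_{\chi^2}(K_u)\le\eta$, with the definition of the contraction coefficient written out.

## 3. The Signal Decay Bound: Why One Square Suffices

We state the bound, derive the horizon it implies, and show that its constant is optimal. *The proofs are in Appendix A.*

### 3.1 The Bound

**Theorem 1 (Signal Decay Bound; cf. Emadi 2026, Theorem 1).** *Let the hypotheses share their dynamics after step $t$, let Assumption 1 hold, and let $\chi^2(P^{(0)}_{Z_t}\|P^{(1)}_{Z_t})=\Delta^2<\infty$. Put $\delta=\eta^{H-t}\Delta^2$.*

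1. **Divergence decay:** $\chi^2(P^{(0)}_R\|P^{(1)}_R)\le\delta$.

2. **Sample complexity lower bound:** *If a test on $n$ outcomes has total error at most $\epsilon\in(0,1/2)$, then $(1+\delta)^n\ge1/\epsilon$. Consequently,*
$$n\ \ge\ \frac{\ln(1/\epsilon)}{\eta^{H-t}\Delta^2}\ \ge\ \frac{(1-\epsilon)^2}{\eta^{H-t}\Delta^2}.$$

3. **Exponential growth:** *If $\Delta^2=O(1)$, every such test has $n=\Omega\big((1/\eta)^{H-t}\big)$.*

When $\delta=0$, Part 2 says that no such test exists.

Part 1 comes from taking $Y$ to be the likelihood ratio of one outcome. Part 2 comes from taking $Y=\mathbf 1\{\psi=0\}/\epsilon$. To see where this choice comes from, suppose $H_0$ is $H_1$ conditioned on an event $A$ of probability $\epsilon$. Accepting $H_0$ on $A$ has total error $\epsilon$, and the likelihood ratio is $L=\mathbf 1_A/\epsilon$. Our choice makes $(L-Y)^2$ vanish in this extremal case.

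**Corollary 1 (Critical Horizon).** *In the setting of Theorem 1 with $\eta,\Delta^2>0$, total error at most $\epsilon\in(0,1/2)$ is attainable from $n$ outcomes only if*
$$H-t\le\frac{\ln\big(n\Delta^2/\ln(1/\epsilon)\big)}{\ln(1/\eta)}.$$

**Example 1 (Semiconductor Line).** For $\eta=0.85$, $\Delta^2=0.2$, $n=10^4$ and $\epsilon=0.1$, Emadi computes a horizon of about $48.1$ steps. Corollary 1 lowers it to about $41.6$.

### 3.2 Tightness and the Strong-Signal Regime

Consider a line in which each stage may repair a defect.

**Definition 4 (Rework Chain).** Let $\mathcal Z=\{0,1,2\}$, where $0$ is a sound unit and $1,2$ are two kinds of defect. Each step after $t$ keeps the state with probability $\eta$ and otherwise resets it to $0$. The outcome is $R=\mathbf 1\{Z_H=0\}$. Fix a baseline $a\in\{0,1\}$. Under $H_0$, $Z_t=a$. Under $H_1$, $Z_t=2$ with probability $\theta=\Delta^2/(1+\Delta^2)$, and $Z_t=a$ otherwise.

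**Proposition 1 (Tightness and Failure of Sufficiency).** *For all $\eta\in(0,1)$, $\Delta^2>0$ and $1\le t\le H$, the rework chain satisfies the hypotheses of Theorem 1.*

1. *If $a=0$, total error at most $\epsilon$ is attained with $n=\lceil(1+\Delta^2)\ln(1/\epsilon)/\delta\rceil$ outcomes.*
2. *If $a=1$, every test has total error $1$, whatever the values of $n$ and $\delta$.*

In Part 1, $n\delta\to\ln(1/\epsilon)$ as $\Delta^2\to0$. Hence no larger numerator independent of $\Delta^2$ is possible in Theorem 1, for any contraction rate or depth.

**Remark 1 (The Regime $\delta>1$).** Emadi states the lower bound for $\delta\le1$ and adds two claims for $\delta>1$. The first is that the bound becomes $O(1)$, which holds because $(1-\epsilon)^2/\delta<1$. The second is that the outcome laws are then well separated, so that $O(1)$ samples suffice. The original proof does not address this claim, and Part 2 of Proposition 1 refutes it.

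Separation has to be assumed. If the two success probabilities differ by $\gamma>0$, compare the sample mean with their midpoint. By Chebyshev's inequality each error is at most $1/(n\gamma^2)$, so $\lceil2/(\epsilon\gamma^2)\rceil$ samples suffice.

## 4. Comparison of Proofs

Emadi's is the only written proof of the theorem that we know. Others can be assembled from standard inequalities, so Table 1 includes those as well. Every route iterates Assumption 1 and uses independence once. Each of the earlier routes also invokes data processing for Part 1.

**Table 1.** Further steps needed for Part 2. Here $d$ is the total variation distance between the $n$-sample laws.

| Route | Further steps | Lower bound on $n\delta$ |
|---|---|---|
| Emadi (2026) | $(1+x)^n-1\le2nx$ in the range $nx\le1$; $d^2\le\chi^2/2$; error $\ge1-d$ | $(1-\epsilon)^2$ |
| Relative entropy (tools in Tsybakov 2009, §2.4) | $\mathrm{KL}\le\chi^2$; Pinsker's inequality; error $\ge1-d$ | $2(1-\epsilon)^2$ |
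| Reid and Williamson (2009) | $\chi^2\ge d/(1-d)$ for $d\ge1/2$, derived there from an integral representation and a minimization; error $\ge1-d$ | $\ln(1/\epsilon)$ |
| Change of measure (cf. Brown and Low 1996; Bruno et al. 2026, Remark 1) | Cauchy–Schwarz, giving $(1-\alpha)^2\le\beta(1+\delta)^n$; minimization of $(1-\alpha)^2/\beta$ over $\alpha+\beta\le\epsilon$ | $\ln(1/\epsilon)$ |
| This paper | One substitution in $(L-Y)^2\ge0$, the inequality that also gives Part 1 | $\ln(1/\epsilon)$ |

The first three routes each rest on a comparison inequality that needs its own proof. The fourth is the nearest to ours, and our saving over it is smaller. Cauchy–Schwarz amounts to optimizing the scale of $Y$ in our square. That produces a bound nonlinear in $(\alpha,\beta)$, which must then be optimized over the split of the error. Fixing the scale at $1/\epsilon$ keeps the bound linear in the errors and removes both optimizations.

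## 5. Conclusion

**The core insight.** Contraction limits the second moment of the likelihood ratio to $(1+\delta)^n$. An accurate test forces that moment to be at least $1/\epsilon$. Comparing the two gives the sample complexity bound with its best constant.

**Limitations.** The theorem concerns tests based on terminal data, and it gives only a necessary condition. By Proposition 1, a step inside the critical horizon may still be impossible to evaluate. Any guarantee of success needs a lower bound on the signal that reaches the outcome.

## Appendix A. Proofs for Section 3 (Signal Decay Bound)

**Proof of Theorem 1.** Applying Assumption 1 at each of the $H-t$ remaining steps gives $\chi^2(P^{(0)}_{Z_H}\|P^{(1)}_{Z_H})\le\delta$. That is, the likelihood ratio of $Z_H$ exists and has second moment at most $1+\delta$ under $H_1$. The likelihood ratio $L$ of $n$ independent terminal states is a product of $n$ independent copies of it. Since $(L-Y)^2\ge0$, every bounded measurable function $Y$ of these states satisfies
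$$2\,\mathbb E_0Y-\mathbb E_1Y^2=\mathbb E_1[2LY-Y^2]\le\mathbb E_1L^2\le(1+\delta)^n.\tag{1}$$

**Part 1: Divergence decay.** Take $n=1$ and $Y=(dP^{(0)}_R/dP^{(1)}_R)(R)$. Then $\mathbb E_0Y=\mathbb E_1Y^2=1+\chi^2(P^{(0)}_R\|P^{(1)}_R)$, so (1) is the claim.

**Part 2: Sample complexity lower bound.** Take $Y=\mathbf 1\{\psi=0\}/\epsilon$. Using (1), then $2\epsilon\le1$, then $\alpha+\beta\le\epsilon$,
$$(1+\delta)^n\ \ge\ \frac{2\epsilon(1-\alpha)-\beta}{\epsilon^2}\ \ge\ \frac{2\epsilon-(\alpha+\beta)}{\epsilon^2}\ \ge\ \frac1\epsilon.$$
Taking logarithms and using $\ln x\le x-1$ gives $n\delta\ge\ln(1/\epsilon)\ge1-\epsilon\ge(1-\epsilon)^2$.

**Part 3: Exponential growth.** If $\Delta^2\le C$, Part 2 gives $n\ge\frac{\ln2}{C}(1/\eta)^{H-t}$. ∎

**Proof of Corollary 1.** Part 2 of Theorem 1 reads $(1/\eta)^{H-t}\le n\Delta^2/\ln(1/\epsilon)$. Take logarithms. ∎

**Proof of Proposition 1.** The rework kernel satisfies $PK(z)=\eta P(z)+(1-\eta)\mathbf 1\{z=0\}$. For $P\ll Q$, therefore,
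$$\chi^2(PK\|QK)=\sum_{z:\,Q(z)>0}\frac{\eta^2\,(P(z)-Q(z))^2}{\eta Q(z)+(1-\eta)\mathbf 1\{z=0\}}\le\eta\,\chi^2(P\|Q),$$
which is Assumption 1. The divergence at step $t$ is $1/(1-\theta)-1=\Delta^2$. The chain also fits Emadi's model: take the identity abstraction, hold the state fixed before step $t$, and draw $Z_t$ from the prescribed law.

**Part 1.** Let $a=0$. A unit never fails under $H_0$, and it fails with probability $\theta\eta^{H-t}=\delta/(1+\Delta^2)$ under $H_1$. Reject $H_0$ when some unit fails. Then $\alpha=0$ and, for the stated $n$,
$$\beta=\Big(1-\frac{\delta}{1+\Delta^2}\Big)^n\le e^{-n\delta/(1+\Delta^2)}\le\epsilon.$$

**Part 2.** Let $a=1$. Under both hypotheses the unit is defective at step $t$, so it fails with probability $\eta^{H-t}$. The two outcome laws coincide, and $\alpha+\beta=1$ for every test. ∎
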